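# Safe Gradient Flow Finds Local Minimizers of Generic Bilevel Problems with Polyhedral and Semidefinite Lower-Level Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower-level constraints put kinks into a bilevel problem, and a stationary point at a kink need not be a minimizer. We show that one scalar safety filter can avoid such points. We run the inversion-free safe gradient flow of Sharifi, Abolfazli, Yazdandoost Hamedani and Fazlyab with the D-gap function as its barrier. The resulting ODE needs two projections and one Hessian-vector product per evaluation, and it keeps the lower-level residual below a tolerance $\varepsilon$. Suppose that the objectives are real-analytic, or smooth and definable, and that the lower level is convex over a product of polyhedra and semidefinite cones. Then, for almost every linear perturbation of the objectives and all small $\varepsilon$, almost every trajectory confined to a given ball converges to within $O(\varepsilon)$ of a strict local minimizer. Strict complementarity may fail at that minimizer, and a terminal phase removes the error. We also identify the limit of the flow as $\varepsilon\to0$, and show that convergence to minimizers fails for general convex semialgebraic regularizers.

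## 1 Introduction

We study bilevel problems of the form

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'}\ g(x,y')+r(y'). \tag{BLO}$$

Here $f$ and $g$ are smooth and $r$ is convex. Lower-level constraints correspond to an indicator function $r$.

For $r=0$ and strongly convex $g(x,\cdot)$, Sharifi et al. [1] filter the gradient flow of $f$ so that it stays in the tube $\|\nabla_yg\|\le\varepsilon$. Their flow inverts no matrix, and they bound its time-averaged squared hypergradient by $O(1/t+\varepsilon^2)$. This bound does not distinguish minimizers from other stationary points, and the constrained case is left open in [1].

With constraints, that distinction becomes harder. The implicit objective $\ell(x)=f(x,y^\star(x))$ can look like $|x|$ or like $-|x|$, and both kinks survive small perturbations of the data. A method must therefore be able to stop at the first kind and leave the second, although both are Clarke stationary.

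We show that the filter of [1] does this when its barrier is the D-gap function. The barrier uses only values of the proximal map of $r$. It needs no derivative of that map, no active set and no lower-level multipliers. Our results are as follows.

- **Local minimizers (Theorem 3, the main result).** Let $r$ be built from polyhedral functions and semidefinite cones, and let $f,g$ be smooth and definable. For almost every linear perturbation and small $\varepsilon$, almost every trajectory confined to a given ball ends within $O(\varepsilon)$ of a strict local minimizer. Theorem 4 gives an exact version and a discrete-time version.
- **Rate and thin-tube limit (Theorems 1 and 2).** For strongly convex $g(x,\cdot)$, the $O(1/t)$ bound of [1] on the hypergradient surrogate holds for every convex $r$. For semialgebraic $r$, under transversality, the limits as $\varepsilon\to0$ are Riemannian gradient trajectories on the smooth pieces of the feasible set.
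- **A counterexample (Proposition 3).** The main result fails, on an open set of perturbations, for a continuously differentiable convex semialgebraic $r$.

The key step is Lemma 3. The gradient of the barrier is a rotated secant of the graph of $\partial r$, and such a vector need not be normal to the graph. For polyhedral and semidefinite constraints, stability of an equilibrium forces it to be close to a true normal.

### 1.1 Related Work

Safe gradient flows for nonlinear programs are due to Allibhoy and Cortés [2]. Discrete successors of [1] appear in [3, 4], and they also treat unconstrained lower levels.

First-order methods for constrained or composite lower levels guarantee various kinds of stationarity. These include Goldstein or Clarke stationarity [5, 6], stationarity of a barrier approximation [7], and approximate KKT conditions for penalty or gap-function reformulations [8, 9]. Saddle avoidance is known when $\ell$ is smooth [10].

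For scalar complementarity constraints, Scholtes [11] and Hu and Ralph [12] show that second-order points of suitable relaxations or penalties tend to B-stationary points. They assume linear independence and a strict complementarity condition on the upper-level multipliers. These are the closest precedents for Lemma 3. They rely on an explicit list of complementary pairs, which is not available for a semidefinite cone or for a polyhedron given by its projection. Optimality conditions in the semidefinite case are developed in [13].

In nonsmooth optimization, perturbed subgradient methods generically converge only to local minimizers under Clarke regularity or weak convexity [14, 15]. The function $-|x|$ has neither property. On general semialgebraic functions, stochastic subgradient methods can be attracted to nonminimizers [16]. We know of no earlier almost-sure local optimality guarantee for a method that accesses polyhedral or semidefinite lower-level constraints only through projections.

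Several tools are borrowed. The D-gap function and its error bounds come from [17, 18]. Our use of Verdier stratifications follows [14, 15], the dimension count for normal cones follows [19, 20], and the stable manifold argument is standard [21].

### 1.2 Notation

We write $z=(x,y)\in\mathbb R^d$, where $d=n+m$ and $m\ge1$. The closed ball of radius $R$ about the origin is $B_R$. We put $[t]_+=\max\{t,0\}$ and $Q[\xi]=\xi^\top Q\xi$. The relation $a\asymp b$ means that each side is at most a constant times the other.

For a manifold $S$, we denote its tangent spaces by $T_\zeta S$ and its normal bundle by $NS$. A vector $\nu$ is a *proximal normal* to a closed set at $\zeta$ if, for some $\tau>0$, the point $\zeta$ is a nearest point of the set to $\zeta+\tau\nu$. For a closed convex cone $K$ in a Euclidean space $E$, with polar $K^\circ\subset E$, let

$$\Gamma_K=\{(a,b)\in K\times K^\circ:\langle a,b\rangle=0\}.$$

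### 1.3 Preliminaries

The first assumption is in force throughout. The other two are used only where stated.

**Assumption 1.** The function $f$ is $C^2$, the function $g$ is $C^3$ and convex in $y$, and $r$ is closed, proper and convex.

**Assumption 2.** There are constants with $0\prec\mu_gI\preceq\nabla^2_{yy}g\preceq L^g_{yy}I$ and $\|\nabla^2_{yx}g\|\le L^g_{yx}$ everywhere.

**Assumption 3.** The restrictions of $f$ and $g$ to balls are definable in one o-minimal structure.

Assumption 3 covers real-analytic and semialgebraic functions. We use the standard facts about definable sets [22]: definable choice, $C^1$ cell decomposition, monotonicity and Sard's theorem. In addition:

- discrete definable sets are finite;
- definable sets of positive measure have interior;
- definable maps do not increase dimension;
- $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.

Put

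$$\Phi=\nabla_yg,\qquad G(z)=(y,-\Phi(z)),\qquad \Gamma=\{(y,w):w\in\partial r(y)\}.$$

The feasible set of (BLO) is $\mathcal M=G^{-1}(\Gamma)$. By Minty's theorem, $(y,w)\mapsto y+w$ is a bi-Lipschitz bijection from $\Gamma$ onto $\mathbb R^m$.

## 2 Safe Gradient Flow for Constrained Lower Levels

Let $e_a(p)=\min_{y'}\{r(y')+\|y'-p\|^2/(2a)\}$, with minimizer $\operatorname{prox}_{ar}(p)$. For $\zeta=(y,w)$, define the D-gap function and the barrier by

$$\Psi(\zeta)=e_1(y+w)-e_3(y+3w)+\|w\|^2,\qquad h=\Psi\circ G.$$

When $r=0$, this is the barrier $h=\|\nabla_yg\|^2$ of [1]. Each $\zeta$ determines two points $\zeta_i=(y_i,w_i)\in\Gamma$ through

$$y_1+w_1=y+w,\qquad y_2+3w_2=y+3w. \tag{1}$$

Explicitly, $y_1=\operatorname{prox}_r(y+w)$ and $y_2=\operatorname{prox}_{3r}(y+3w)$.

**Lemma 1.** The gradient of $\Psi$ is Lipschitz and equals

$$\nabla\Psi(\zeta)=(w_1-w_2,\ y_2-y_1). \tag{2}$$

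With $d_i=y-y_i$, we have

$$\tfrac13\|d_1\|^2+\tfrac16\|d_1-d_2\|^2\le\Psi(\zeta)\le\tfrac13\|d_2\|^2. \tag{3}$$

Moreover, with absolute constants,

$$\sqrt{\Psi(\zeta)}\asymp\|\nabla\Psi(\zeta)\|\asymp\operatorname{dist}(\zeta,\Gamma)\asymp\|\zeta-\zeta_1\|+\|\zeta-\zeta_2\|. \tag{4}$$

*Proof.* The identity $\nabla e_a(p)=(p-\operatorname{prox}_{ar}p)/a$ gives (2). Next, $\Psi=\min\varphi_1-\min\varphi_3$, where

$$\varphi_a(y')=r(y')-\langle w,y'-y\rangle+\|y'-y\|^2/(2a).$$

The two minimizers are $y_1$ and $y_2$. The bound $\min\varphi_1\le\varphi_1(y_2)$ gives the upper estimate in (3). Strong convexity gives $\min\varphi_3\le\varphi_3(y_1)-\|y_1-y_2\|^2/6$, and hence the lower estimate.

Finally, $\nabla\Psi=(d_1-d_2/3,\ d_1-d_2)$ is an invertible linear function of $(d_1,d_2)$. Also $\zeta-\zeta_1=(d_1,-d_1)$ and $\zeta-\zeta_2=(d_2,-d_2/3)$. The maps $d_i$ are Lipschitz and vanish on $\Gamma$, so (4) follows. ∎

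Consequently,

$$\nabla h(z)=(0,\ w_1-w_2)+D\Phi(z)^\top(y_1-y_2), \tag{5}$$

which costs two proximal steps and one Hessian-vector product.

Fix $\alpha,\varepsilon>0$ and let $\mathcal T_\varepsilon=\{h\le\varepsilon^2\}$. As in [1], we project $-\nabla f$ onto the half-space of velocities that satisfy $\nabla h^\top\dot z+\alpha(h-\varepsilon^2)\le0$. This gives

$$\dot z=-\nabla f-\lambda\nabla h,\qquad \lambda=\frac{[-\nabla h^\top\nabla f+\alpha(h-\varepsilon^2)]_+}{\|\nabla h\|^2}. \tag{6}$$

The field is defined on the open set $\Omega=\{\nabla h\ne0\}\cup\{h<\varepsilon^2\}$, with $\lambda=0$ where $\nabla h=0$.

**Proposition 1.** The following statements hold.

1. The field (6) is locally Lipschitz on $\Omega$, and solutions that start in $\mathcal T_\varepsilon$ remain there.
2. In $\mathcal T_\varepsilon\cap\Omega$ we have $\|\lambda\nabla h\|\le\|\nabla f\|$ and $\frac{d}{dt}f\le-\|\dot z\|^2$.
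3. The equilibria in $\mathcal T_\varepsilon\cap\Omega$ are the KKT points there of $\min_{\mathcal T_\varepsilon}f$.
4. Consider an equilibrium with $\lambda>0$ near which $h$ is $C^2$. Its *reduced Hessian* is the restriction of the quadratic form $\mathcal L=\nabla^2f+\lambda\nabla^2h$ to $\nabla h^\perp$. The eigenvalues of the linearization are $-\alpha$ and the negatives of those of the reduced Hessian.

*Proof.* Near a point of $\Omega$ where $\nabla h=0$, the numerator of $\lambda$ vanishes. This gives local Lipschitz continuity, and the barrier inequality gives invariance.

In the tube, zero is an admissible velocity. Hence $\|\lambda\nabla h\|\le\|\nabla f\|$. Complementary slackness gives $\frac d{dt}f=-\|\dot z\|^2-\alpha\lambda(\varepsilon^2-h)$. At $\dot z=0$, the optimality conditions of the projection are the KKT conditions.

For part 4, the Jacobian of the field is $J=-\mathcal L-\nabla h\nabla\lambda^\top$. Differentiating $\nabla h^\top\dot z=-\alpha(h-\varepsilon^2)$ at the equilibrium gives $\nabla h^\top J=-\alpha\nabla h^\top$. Thus $J$ preserves $\nabla h^\perp$, acts there as minus the reduced Hessian, and acts on the quotient as $-\alpha$. ∎

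### 2.1 Convergence Rate

Under Assumption 2, the lower level has a unique solution $y^\star(x)$. Formally differentiating $y=\operatorname{prox}_r(y-\nabla_yg)$, with $A$ in place of the Jacobian of $\operatorname{prox}_r$, gives the hypergradient surrogate

$$F_A=\nabla_xf-\nabla^2_{yx}g^\top\big(I-A+A\nabla^2_{yy}g\big)^{-1}A\nabla_yf.$$

Let $\mathcal A(z)$ be the convex hull of the Clarke Jacobians of $\operatorname{prox}_r$ at points within $2\varepsilon$ of $y-\nabla_yg(z)$. For $r=0$ we have $\mathcal A(z)=\{I\}$, and $F_I$ is the surrogate of [1].

**Theorem 1 (Safety and rate).** Suppose that Assumption 2 holds and $f^\star_\varepsilon=\inf_{\mathcal T_\varepsilon}f>-\infty$. Every solution of (6) with $z(0)\in\mathcal T_\varepsilon$ exists for all $t\ge0$ and satisfies

$$\|y(t)-y^\star(x(t))\|\le\sqrt3\Big(1+\frac{1+L^g_{yy}}{\mu_g}\Big)\varepsilon,$$

$$\frac1t\int_0^t\min_{A\in\mathcal A(z(\tau))}\|F_A(z(\tau))\|^2\,d\tau\le\Big(1+\frac{(L^g_{yx})^2}{\mu_g^2}\Big)\frac{f(z(0))-f^\star_\varepsilon}{t}.$$

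*Proof.* See Appendix A.1.

### 2.2 The Thin-Tube Limit

We first divide $\Gamma$ into smooth pieces adapted to the barrier.

**Lemma 2.** Let $r$ be semialgebraic. There is a finite partition of $\mathbb R^{2m}$ into semialgebraic $C^2$ manifolds, called strata, such that $\Gamma$ is a union of strata and $\Psi$ is $C^2$ on the open strata. For each stratum $S\subset\Gamma$ and each $\bar\zeta\in S$, there is a constant $C$ with

$$\|\nabla^2\Psi(\zeta)e\|\le C\|\zeta-\zeta'\|, \tag{7}$$

$$|\langle\nabla\Psi(\zeta),e\rangle|\le C\|\zeta-\zeta'\|\,\|\nabla\Psi(\zeta)\|. \tag{8}$$

These hold for $\zeta\in\mathbb R^{2m}$ and $\zeta'\in S$ near $\bar\zeta$, and for unit vectors $e\in T_{\zeta'}S$. In (7), $\zeta$ lies in an open stratum.

*Proof.* See Appendix A.2.

Fix such a partition. The map $G$ is *transversal* to $S$ if $\operatorname{range}DG(z)+T_{G(z)}S=\mathbb R^{2m}$ whenever $G(z)\in S$. If this holds for every $S\subset\Gamma$, the sets $M_S=G^{-1}(S)$ are $C^2$ manifolds of dimension at most $n$ that partition $\mathcal M$.

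**Theorem 2 (Thin-tube limit).** Let $r$ be semialgebraic and let $G$ be transversal to every stratum in $\Gamma$. Let $z_\varepsilon:[0,T]\to\mathcal T_\varepsilon\cap B_R$ solve (6).

1. Every sequence $\varepsilon\to0$ has a subsequence along which $z_\varepsilon$ converges uniformly to a curve $z$ in $\mathcal M$. For almost every $t$ with $z(t)\in M_S$,
$$\dot z(t)=-\operatorname{grad}_{M_S}f(z(t)).$$
2. Suppose that $S$ is open in $\Gamma$ and that $z:[0,T]\to M_S$ solves this equation. If $\|z_\varepsilon(0)-z(0)\|=O(\varepsilon)$, then $\sup_{t\le T}\|z_\varepsilon(t)-z(t)\|=O(\varepsilon)$.

*Proof.* See Appendix A.3.

For $r=0$, the set $\Gamma$ can be taken as one stratum, and transversality means that $[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]$ has full rank on $\mathcal M$. The inversion-free flow of [1] then follows the matrix-inverting flow of [1] on $\mathcal M$ up to $O(\varepsilon)$. This smooth case is an instance of Utkin's equivalent control principle [23].

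## 3 Convergence to Local Minimizers

Theorem 2 allows a limit curve to rest at any critical point of $f$ on any $M_S$. We now determine which of these points attract the flow.

### 3.1 Conic Blow-ups

The property we need is that every magnification of $\Gamma$, even about a moving point, looks like a complementarity cone times a subspace.

**Definition 1.** The function $r$ has *conic blow-ups* if the following holds for every bounded sequence $\zeta_k\in\Gamma$ and every positive sequence $s_k\to0$. After passing to a subsequence, there are

- centers $o_k=\zeta_k+O(s_k)$,
- a subspace $E\subset\mathbb R^m$ and a closed convex cone $K\subset E$,
- a subspace $L\subset E^\perp\times E^\perp$ with $\langle b,a'\rangle=\langle a,b'\rangle$ for all $(a,b),(a',b')\in L$,

such that the sets $\Gamma_k=(\Gamma-o_k)/s_k$ have these two properties.

**(a)** They converge to $\Gamma_\infty=\Gamma_K\oplus L$. That is, every point of $\Gamma_\infty$ is a limit of points $\eta_k\in\Gamma_k$, and every cluster point of such a sequence lies in $\Gamma_\infty$.

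**(b)** Suppose that, along a subsequence, $\eta_k\in\Gamma_k$ tends to a point with $\Gamma_K$-component $(a,b)$. Then there are $a_k\to a$ and $b_k\to b$ such that, for each large $k$ and all sufficiently small $|t|$, both $\eta_k+t(a_k,0)$ and $\eta_k+t(0,b_k)$ lie in $\Gamma_k$.

**Proposition 2.** Suppose that $r$ is a sum over separate blocks of variables, and that each term is a polyhedral convex function or the indicator of a positive semidefinite cone. Then $r$ is semialgebraic and has conic blow-ups.

*Proof.* See Appendix A.4.

This class includes indicators of arbitrary polyhedra, with no linear independence condition, and the $\ell_1$ norm. The next lemma turns second-order information about the barrier into first-order information about $\Gamma$.

**Lemma 3 (Stable secants are normals).** Let $r$ have conic blow-ups. Let $\zeta_k$ be a bounded sequence of points near each of which $\Psi$ is $C^2$, and let $0<s_k\to0$. Suppose that

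$$\nabla\Psi(\zeta_k)/s_k\to\nu,\qquad\nabla^2\Psi(\zeta_k)\to Q,\qquad Q[\xi]\ge0\ \text{ for all }\xi\perp\nu.$$

Then, along a subsequence, there are points $\hat\zeta_k\in\Gamma$ with $\hat\zeta_k=\zeta_k+O(s_k)$, and proximal normals $\hat\nu_k$ to $\Gamma$ at $\hat\zeta_k$, such that $\hat\nu_k\to\nu$.

*Proof.* See Appendix A.5.

### 3.2 Convergence Analysis

A *tilt* $(u,v)\in\mathbb R^d\times\mathbb R^m$ replaces $f$ by $f-\langle u,z\rangle$ and $g$ by $g-\langle v,y\rangle$. A statement about almost every tilt holds with probability one when the tilt is drawn from any density, however small its support.

**Theorem 3 (Almost-sure convergence to local minimizers).** Suppose that Assumption 3 holds and that $r$ is semialgebraic with conic blow-ups. For almost every tilt and every $R>0$, there are $\varepsilon_0,C>0$ such that the tilted problem has the following properties for all $\alpha>0$ and $0<\varepsilon\le\varepsilon_0$.

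1. The flow (6) is defined on $\mathcal T_\varepsilon\cap B_R$, and every trajectory that stays in this set converges to an equilibrium.
2. Outside a null set of initial points, such a trajectory converges exponentially, and its limit is within $C\varepsilon$ of a strict local minimizer of (BLO).
3. Every local minimizer of (BLO) in $B_R$ is strict and lies within $C\varepsilon$ of an exponentially stable equilibrium.

*Proof.* See Appendix A.6.

If the tilted $f$ is coercive, Proposition 1 confines all trajectories that start in the tube and in a given sublevel set to one ball. Under Assumption 2, the map $y^\star$ is continuous, so the minimizers above correspond to strict local minimizers of $\ell$.

The error $C\varepsilon$ can be removed by switching to the equality-constrained filter of [1],

$$\dot z=-\nabla f-\frac{\alpha h-\nabla h^\top\nabla f}{\|\nabla h\|^2}\,\nabla h. \tag{9}$$

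For discrete time we freeze the multiplier:

$$z_{k+1}=z_k-\gamma\big(\nabla f(z_k)+\lambda\nabla h(z_k)\big). \tag{10}$$

**Theorem 4 (Exact and discrete versions).** Under the assumptions of Theorem 3, the following hold for almost every tilted problem.

1. Fix $R$ and $\alpha$, and let $\varepsilon$ be small enough. For each non-exceptional trajectory in part 2 of Theorem 3, switching to (9) at any sufficiently late time gives convergence to a strict local minimizer of (BLO).
2. Let the tilted $f$ be coercive and let $c>\min f$. There are $\lambda_0,\gamma_0,C>0$ such that the following holds for $\lambda\ge\lambda_0$ and $0<\gamma\le\gamma_0/\lambda$. If $f(z_0)+\lambda h(z_0)\le c$, then (10) satisfies $h(z_k)\le(c-\min f)/\lambda$ for all $k$. For almost every such $z_0$, the iterates converge linearly to a point within $C/\lambda$ of a strict local minimizer.

*Proof.* See Appendix A.7.

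**Remark 1 (Coupled constraints).** The proofs of Theorems 2–4 use only that $\Phi$ is $C^2$ and, for Theorems 3 and 4, definable on balls. They therefore apply to minimizing $f$ over the solutions of any such inclusion $0\in\Phi(z)+\partial r(y)$. This covers the KKT system of a follower with $x$-dependent scalar or matrix inequalities, if the multipliers are included in $y$. The tilt then also acts on the multipliers and constraint levels, and the conclusion concerns the KKT reformulation.

**Remark 2 (Limitations).** Some genericity is necessary, since the gradient flow of $x^3$ converges to a nonminimizer from a half-line. Our constants $\varepsilon_0$ and $C$ depend on the instance and are not explicit. We give no bound on the time spent near unstable equilibria.

## 4 Examples

### 4.1 A Single Kink

Let $n=m=1$, let $g=(y-x)^2/2$, and let $r$ be the indicator of $[0,\infty)$. Then $y^\star(x)=[x]_+$, and $f=\pm(2y-x)$ gives $\ell(x)=\pm|x|$. With $w=x-y$,

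$$h=\tfrac12\min\{y+w,0\}^2-\tfrac16\min\{y+3w,0\}^2+w^2.$$

For $\ell=|x|$, the equilibrium lies in the region $y+w<0<y+3w$. There $h$ is a positive definite quadratic form, and the equilibrium is stable. For $\ell=-|x|$, it lies in the region $y+3w<0<y+w$. There $h$ is indefinite, and the equilibrium is a saddle.

### 4.2 A Regularizer with Spurious Attractors

The hypothesis of conic blow-ups cannot be dropped from Theorem 3.

**Proposition 3.** Let $n=m=2$ and $g=\|y-x\|^2/2$. There are a linear $f$ and a strongly convex semialgebraic $C^1$ function $r$ with the following properties for all small tilts. The problem has no strict local minimizer. Yet (6) has an exponentially stable equilibrium for every $\varepsilon>0$, and as $\varepsilon\to0$ these equilibria tend to a point from which $f$ decreases linearly along a feasible ray.

*Proof.* See Appendix A.8.

## 5 Conclusion and Future Works

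With the D-gap barrier, the scalar safety filter extends to constrained lower levels and keeps its closed form. For generic definable problems with polyhedral and semidefinite constraints, its attractors in a bounded region approximate exactly the local minimizers. Explicit bounds on $\varepsilon_0$, upper-level constraints, and an almost-sure theorem for (9) without a first phase remain open.

## Appendix A. Additional Material and Omitted Proofs

### A.1 Proof of Theorem 1

Write $H=\nabla^2_{yy}g$. By (5) and monotonicity of $\partial r$,

$$\langle\nabla_yh,\,y_1-y_2\rangle\ge\mu_g\|y_1-y_2\|^2.$$

So $\nabla h=0$ forces $y_1=y_2$, then $w_1=w_2$, and then $h=0$ by Lemma 1. Hence $\Omega=\mathbb R^d$. Proposition 1 gives

$$\int_0^t\|\dot z\|^2\,d\tau\le f(z(0))-f^\star_\varepsilon, \tag{11}$$

which excludes escape to infinity in finite time.

The vector $\nabla_yg(x,y_1)+w_1=\nabla_yg(x,y_1)-\nabla_yg(x,y)+d_1$ is a subgradient of the lower-level objective at $y_1$. Strong convexity gives $\|y_1-y^\star(x)\|\le(1+L^g_{yy})\|d_1\|/\mu_g$. Since $\|d_1\|\le\sqrt3\,\varepsilon$ by (3), the first bound follows.

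By (3) and Cauchy–Schwarz, $\|d_2\|\le3\varepsilon$. The points $p_i=y_i+w_i$ thus satisfy $p_1=y-\nabla_yg$ and $\|p_1-p_2\|=\frac23\|d_2\|\le2\varepsilon$. Since $y_i=\operatorname{prox}_r(p_i)$, Clarke's mean value theorem [24, Proposition 2.6.5] gives $A\in\mathcal A(z)$ with $y_1-y_2=A(p_1-p_2)$.

Every matrix in $\mathcal A(z)$ is symmetric with spectrum in $[0,1]$. Suppose $(I-A+AH)\xi=A\omega$, and put $\chi=\xi+\omega-H\xi$. Then $\xi=A\chi$ and $\omega-H\xi=(I-A)\chi$. Hence $\langle\xi,\omega-H\xi\rangle\ge0$, and so $\|\xi\|\le\|\omega\|/\mu_g$. Therefore $W=(I-A+AH)^{-1}A$ exists and $\|W\|\le1/\mu_g$.

Multiply the $y$-equation of (6) by $A$ and use $A(w_1-w_2)=(I-A)(y_1-y_2)$. This gives $\lambda(y_1-y_2)=-W(\dot y+\nabla_yf)$. The $x$-equation becomes $F_A=-\dot x+\nabla^2_{yx}g^\top W\dot y$. Thus

$$\|F_A\|^2\le\big(1+(L^g_{yx})^2/\mu_g^2\big)\|\dot z\|^2,$$

and (11) finishes the proof. ∎

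### A.2 Proof of Lemma 2

We use Verdier's stratification theorem [25]. A semialgebraic set has a finite semialgebraic $C^2$ stratification, compatible with a given semialgebraic subset, with the following property. Near each point of a stratum $X$ in the closure of a stratum $X'$, every unit vector of $T_pX$ lies within $C\|p-q\|$ of $T_qX'$.

Apply this to the graph of $\nabla\Psi$ and its subset $\Gamma\times\{0\}$. Since $\nabla\Psi$ is Lipschitz, the strata project diffeomorphically onto manifolds that partition $\mathbb R^{2m}$. The vector $(e,0)$ is tangent to $S\times\{0\}$. It therefore lies within $C\|\zeta-\zeta'\|$ of some $(e',\nabla^2\Psi(\zeta)e')$. As $\nabla^2\Psi$ is bounded, (7) follows.

The function $\langle\nabla\Psi,e\rangle$ vanishes on $\Gamma$ and has gradient $\nabla^2\Psi\,e$ almost everywhere. By (7), its Lipschitz constant on the ball of radius $2\|\zeta-\zeta'\|$ about $\zeta'$ is $O(\|\zeta-\zeta'\|)$. This ball contains $\zeta$ and its nearest points in $\Gamma$. Now (4) gives (8). ∎

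### A.3 Proof of Theorem 2

**Lemma 4.** Let $G$ be transversal to $S\subset\Gamma$, and let $\bar z\in M_S$. For $z\in\mathbb R^d$ and $z'\in M_S$ near $\bar z$:

1. $\|\nabla\Psi(G(z))\|\le C\|\nabla h(z)\|$.
2. $\operatorname{dist}(z,M_S)\le C\operatorname{dist}(G(z),S)$.
3. $\|P_{z'}\nabla h(z)\|\le C\|z-z'\|\,\|\nabla h(z)\|$, where $P_{z'}$ is the orthogonal projector onto $T_{z'}M_S$.

*Proof.* If part 1 failed, the normalized vectors $\nabla\Psi(G(z))$ would accumulate at a unit vector in $\ker DG(\bar z)^\top$. By (8) that vector is normal to $S$, which contradicts transversality.

For part 2, compose a local defining submersion of $S$ with $G$. The result is a submersion that defines $M_S$.

For part 3, take a unit vector $\xi\in T_{z'}M_S$. Then

$$\langle\nabla h(z),\xi\rangle=\langle\nabla\Psi(G(z)),DG(z')\xi\rangle+O\big(\|z-z'\|\,\|\nabla\Psi(G(z))\|\big).$$

Since $DG(z')\xi\in T_{G(z')}S$, the claim follows from (8) and part 1. ∎

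If $G$ is transversal to every stratum in $\Gamma$, then compactness and (4) give, for some $\varepsilon_0>0$,

$$\sqrt h\le C\|\nabla h\|\quad\text{on }\mathcal T_{\varepsilon_0}\cap B_R. \tag{12}$$

We now prove the theorem. By Proposition 1, the corrections $n_\varepsilon=\lambda\nabla h(z_\varepsilon)$ and the velocities are uniformly bounded. Along a subsequence, $z_\varepsilon\to z$ uniformly and $\dot z_\varepsilon\to\dot z$ weakly in $L^2$. The curve $z$ lies in $\mathcal M$.

By part 3 of Lemma 4, $P_{z(t)}n_\varepsilon(t)\to0$ for each $t$. Dominated convergence gives $P_{z(t)}(\dot z+\nabla f(z))=0$ almost everywhere. Also, $\dot z(t)$ is tangent to $M_S$ at every time of differentiability that is not isolated in $\{t:z(t)\in M_S\}$. This proves part 1.

For part 2, let $\pi$ be the nearest-point projection onto $M_S$ near the arc $z([0,T])$. Since $S$ is open in $\Gamma$, (4) and Lemma 4 give $\|z_\varepsilon-\pi(z_\varepsilon)\|=O(\varepsilon)$ in a neighborhood of the arc. There $D\pi(z_\varepsilon)=P_{\pi(z_\varepsilon)}+O(\varepsilon)$ and $P_{\pi(z_\varepsilon)}n_\varepsilon=O(\varepsilon)$. Hence

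$$\tfrac d{dt}\pi(z_\varepsilon)=-\operatorname{grad}_{M_S}f(\pi(z_\varepsilon))+O(\varepsilon).$$

Grönwall's inequality gives the estimate until $z_\varepsilon$ leaves the neighborhood. For small $\varepsilon$, the estimate itself prevents an exit. ∎

### A.4 Proof of Proposition 2

Semialgebraicity is clear. Definition 1 passes to products by taking successive subsequences, so we treat one block.

**Polyhedral functions.** Fix $(\bar y,\bar w)\in\Gamma$ and let $P=\partial r(\bar y)$. For small $a$, the difference $r(\bar y+a)-r(\bar y)$ is the support function of $P$. Thus $w\in\partial r(\bar y+a)$ exactly when $a$ is normal to $P$ at $w$. Near $\bar w$, the polyhedron $P$ coincides with $\bar w+K^\circ$ for a polyhedral cone $K$. So near each of its points, $\Gamma$ is a translate of some $\Gamma_K$.

The set $\Gamma$ is a finite union of polyhedra, so it is defined by sign conditions on finitely many affine functions $l_j$. Pass to a subsequence on which $\zeta_k$ converges and each $l_j(\zeta_k)/s_k$ is bounded or tends to $+\infty$ or $-\infty$. The functions with bounded ratio vanish on a common flat, which contains $\lim\zeta_k$. Let $o_k$ be the projection of $\zeta_k$ onto this flat. Then $o_k=\zeta_k+O(s_k)$.

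The other functions have fixed signs on balls about $o_k$ of radius $R_ks_k$, for some $R_k\to\infty$. Hence $\Gamma_k$ agrees on $B_{R_k}$ with one fixed nonempty closed cone. That cone contains $0$, so $o_k\in\Gamma$, and the cone is some $\Gamma_K$ by the previous paragraph. Property (a) holds with $E=\mathbb R^m$. Property (b) holds with $(a_k,b_k)=\eta_k$.

**Semidefinite cones.** Here $\Gamma=\{(X,Y):X\succeq0,\ Y\preceq0,\ XY=0\}$, with the Frobenius inner product. The two components of $\zeta_k$ can be diagonalized together, and along a subsequence the orthogonal eigenbases converge. Orthogonal conjugation preserves $\Gamma$, so we may assume that $\zeta_k$ is diagonal.

Consider the sum of the two components of $\zeta_k/s_k$. Pass to a subsequence on which each diagonal entry is bounded or tends to $+\infty$ or $-\infty$. Let $\beta$ index the bounded entries. Replace these by zero, and call the result $D_k=\operatorname{diag}(\delta_i)$. Let $D_k^+\succeq0$ and $D_k^-\preceq0$ be its positive and negative parts. With $o_k=s_k(D_k^+,D_k^-)$, we have $\Gamma_k=\Gamma-(D_k^+,D_k^-)$.

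For $(i,j)\notin\beta\times\beta$, we may assume that the limit

$$\sigma_{ij}=\lim_k\frac{\delta_i^++\delta_j^+}{|\delta_i|+|\delta_j|}$$

exists. Let $E$ be the symmetric matrices supported on $\beta\times\beta$, let $K$ be the semidefinite cone of $E$, and let

$$L=\{(U,W)\in E^\perp\times E^\perp:(1-\sigma_{ij})U_{ij}=\sigma_{ij}W_{ij}\}.$$

Each pair $(U_{ij},W_{ij})$ lies on a fixed line, so $L$ has the required symmetry.

Suppose $(U_k,W_k)\in\Gamma_k$ tends to $(U,W)$. Complementarity reads

$$D_k^+W_k+U_kD_k^-+U_kW_k=0. \tag{13}$$

Add the transpose and divide entry $(i,j)\notin\beta\times\beta$ by $|\delta_i|+|\delta_j|$. The limit is the equation that defines $L$.

In particular, for $j\notin\beta$, the column $W_{\beta j}$ vanishes if $\delta_j\to+\infty$, and $U_{\beta j}$ vanishes if $\delta_j\to-\infty$. The $\beta\times\beta$ block of (13) then gives $U_{\beta\beta}W_{\beta\beta}=0$. Also $U_{\beta\beta}\succeq0$ and $W_{\beta\beta}\preceq0$, as limits of principal submatrices. Thus $(U,W)\in\Gamma_\infty$.

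Conversely, let $(U,W)\in\Gamma_\infty$. By Minty's theorem there are $(U_k,W_k)\in\Gamma_k$ with sum $U+W$. They are bounded because $0\in\Gamma_k$. The sum map is injective on $\Gamma_\infty$, so they converge to $(U,W)$. This proves (a).

For (b), let $(U_k,W_k)\to(U,W)$ and put $X_k=D_k^++U_k$ and $Y_k=D_k^-+W_k$. By Weyl's inequality, $X_k+Y_k=D_k+O(1)$ has $|\beta|$ bounded eigenvalues, and the others diverge. Let $\Pi_k$ be the spectral projector for the bounded ones. Their unit eigenvectors $q$ satisfy $D_kq=O(1)$, so $\Pi_k$ tends to the coordinate projector $\Pi$ onto $\beta$.

The symmetric matrices $a_k=X_k\Pi_k$ and $b_k=Y_k\Pi_k$ are bounded. Since $\Pi D_k^+=0$,

$$a_k=\Pi_ka_k=\Pi U_k\Pi_k+(\Pi_k-\Pi)a_k\to\Pi U\Pi.$$

In the same way, $b_k\to\Pi W\Pi$. Finally, $X_k,Y_k,a_k,b_k$ share an eigenbasis, so $(X_k+ta_k,Y_k)$ and $(X_k,Y_k+tb_k)$ lie in $\Gamma$ for $|t|\le1$. ∎

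### A.5 Proof of Lemma 3

**Step 1: the magnified picture.** Let $\zeta_{1,k},\zeta_{2,k}\in\Gamma$ be the points associated with $\zeta_k$ by (1). By (4), both are within $O(s_k)$ of $\zeta_k$. Apply Definition 1 to $\zeta_{1,k}$, and pass to a subsequence on which

$$(\zeta_k-o_k)/s_k\to\eta,\qquad(\zeta_{i,k}-o_k)/s_k\to\eta_i\in\Gamma_\infty.$$

A superscript $E$ denotes the component in $E\times E$. Write $\eta_i^E=(a_i,b_i)\in\Gamma_K$. The relations (1) are linear, so these are the two points associated with $\eta^E$ for the indicator of $K$ in $E$. If $\Psi_K$ is the D-gap function of that indicator, (2) gives

$$\nu^E=(b_1-b_2,\ a_2-a_1)=\nabla\Psi_K(\eta^E).$$

The remaining component of $\nu$ has the form $(b,-a)$ with $(a,b)\in L$. It is therefore orthogonal to $L$.

**Step 2: the limiting Hessian.** The points $y_1,y_2$ are linear functions of $(\zeta,\nabla\Psi(\zeta))$. Hence both proximal maps are differentiable at the arguments determined by $\zeta_k$. Along a subsequence, their Jacobians tend to symmetric matrices $A$ and $B$ with spectra in $[0,1]$. Differentiating (2) gives

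$$Q\xi=\big((I-A)p-\tfrac13(I-B)q,\ \ Bq-Ap\big),\qquad p=\xi_y+\xi_w,\quad q=\xi_y+3\xi_w. \tag{14}$$

If $\Gamma$ contains a segment through a point in a direction $(a,0)$, the corresponding proximal Jacobian fixes $a$. If the direction is $(0,b)$, the Jacobian annihilates $b$. Property (b) therefore yields

$$Aa_1=a_1,\qquad Ab_1=0,\qquad Ba_2=a_2,\qquad Bb_2=0. \tag{15}$$

**Step 3: $\langle a_1,b_2\rangle=0$.** If $\nu^E=0$, then $b_2=b_1$ and the claim is immediate. Suppose $\nu^E\neq0$. For $\xi=\eta^E$ we have $p=a_1+b_1$ and $q=a_2+3b_2$. Then (14) and (15) give $Q\eta^E=\nu^E$. Since $\Psi_K$ is positively homogeneous of degree two,

$$Q[\eta^E]=2\Psi_K(\eta^E)>0.$$

Every $\xi\in E\times E$ can thus be written as $\xi'+t\eta^E$ with $\langle\xi',\nu\rangle=\langle\xi',Q\eta^E\rangle=0$. It follows that $Q[\xi]=Q[\xi']+t^2Q[\eta^E]\ge0$. Taking $\xi=(a_1,0)$, we get

$$0\le Q[(a_1,0)]=-\tfrac13\langle a_1,(I-B)a_1\rangle.$$

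As $I-B\succeq0$, this forces $Ba_1=a_1$. Hence $\langle a_1,b_2\rangle=\langle a_1,Bb_2\rangle=0$.

**Step 4: a normal at the mixed point.** By Step 3, $\hat\eta=(a_1,b_2)$ lies in $\Gamma_K$. For $(a,b)\in\Gamma_K$,

$$\begin{aligned}\langle\nu^E,(a,b)-\hat\eta\rangle&=\langle b_1,a\rangle+\langle a_2,b\rangle-\langle b_2,a\rangle-\langle a_1,b\rangle\\&\le-\langle b_2,a\rangle-\langle a_1,b\rangle=\langle a-a_1,\,b-b_2\rangle.\end{aligned}$$

With Step 1, this gives $\langle\nu,\eta'-\hat\eta\rangle\le\frac12\|\eta'-\hat\e\|^2$ for all $\eta'\in\Gamma_\infty$. Therefore $\hat\eta$ is the unique nearest point of $\Gamma_\infty$ to $\hat\eta+\nu/2$.

Let $\hat\eta_k$ be a nearest point of $\Gamma_k$ to $\hat\eta+\nu/2$. By property (a), $\hat\eta_k\to\hat\eta$. The points $\hat\zeta_k=o_k+s_k\hat\eta_k$ and the proximal normals $\hat\nu_k=\nu+2(\hat\eta-\hat\eta_k)$ are as required. ∎

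### A.6 Proof of Theorem 3

Call $z$ a *stable point of radius $\varepsilon$* if $h(z)=\varepsilon^2$, $\nabla h(z)\ne0$, the point $G(z)$ lies in an open stratum, and $z$ is a KKT point with $\lambda>0$ and positive definite reduced Hessian.

Under transversality, call $z\in\mathcal M$ *critical* if it is a critical point of $f$ on the manifold $M_S$ that contains it. It then has a unique multiplier $\nu\perp T_{G(z)}S$ with $\nabla f(z)+DG(z)^\top\nu=0$.

Let $\Lambda$ be the union of the normal bundles $NS$ over the strata $S\subset\Gamma$. It has dimension $2m$. It contains the semialgebraic set $\mathcal N$ of pairs $(\zeta,\nu)$ with $\nu$ a proximal normal to $\Gamma$ at $\zeta$. The sets $NS\cap\mathcal N$ and $NS\setminus\mathcal N$ form a finite partition of $\Lambda$. Call a point of $\Lambda$ *typical* if it lies in the closure of only one part. The frontier inequality shows that the set $\mathcal E$ of atypical points has dimension less than $2m$.

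**Lemma 5.** Under the assumptions of Theorem 3, almost every tilted problem has the following properties for every $R$.

- **(G1)** $G$ is transversal to every stratum.
- **(G2)** $\nabla f\ne0$ on $\mathcal M$. Each critical point is nondegenerate on its manifold $M_S$, and its pair $(G(z),\nu)$ is typical.
- **(G3)** For small $\varepsilon$, each KKT point of $\min_{\mathcal T_\varepsilon}f$ in $B_R$ has $\lambda>0$, has $G(z)$ in an open stratum, and has a nonsingular reduced Hessian.
- **(G4)** If a critical point is a limit of stable points whose radii tend to zero, then the Hessian of $f|_{M_S}$ there is positive definite.

*Proof.* In this proof $f$ and $\Phi$ are untilted, and subscripts indicate tilts. It suffices to treat $z$ in balls of integer radius. The exceptional sets are then definable, so Fubini's theorem applies.

*(G1).* The map $G_v(z)=(y,v-\Phi(z))$ is transversal to $S$ when $v$ is a regular value of $(x,(y,w))\mapsto w+\Phi(x,y)$ on $\mathbb R^n\times S$. By the definable Sard theorem, this holds for almost every $v$.

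*(G2).* Fix such a $v$. The set $\nabla f(\mathcal M_v)$ is null because $\dim\mathcal M_v\le n<d$. All critical points of $f_u|_{M_S}$ are nondegenerate when $u$ is a regular value of $(z,\omega)\mapsto\nabla f(z)+\omega$ on $NM_S$. This holds for almost every $u$.

A tilt with an atypical critical pair lies in the image of $\mathbb R^n\times\mathcal E$ under

$$(x,(y,w),\nu)\mapsto\big(\nabla f(z)+DG(z)^\top\nu,\ w+\Phi(z)\big).$$

This image has dimension less than $n+2m=d+m$, so it is null.

*(G3).* By (G2) and compactness, no KKT point in $B_R$ has $\lambda=0$ when $\varepsilon$ is small. The other KKT points solve $\Xi(z,\lambda)=(u,\varepsilon^2)$, where

$$\Xi(z,\lambda)=\big(\nabla f(z)+\lambda\nabla h_v(z),\ h_v(z)\big).$$

By (G1), the pairs $(z,\lambda)$ with $G_v(z)$ outside the open strata form a set of dimension at most $d$. Elsewhere $\Xi$ is $C^1$. Let $Z\subset\mathbb R^{d+1}$ consist of the images of these pairs and the critical values of $\Xi$. Then $\dim Z\le d$.

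For almost every $u$, the fiber of $Z$ over $u$ is finite, so it misses all small $\varepsilon^2>0$. Finally, $D\Xi$ is the bordered Hessian. Its nonsingularity implies that of the reduced Hessian.

*(G4).* Fix $v$ satisfying (G1). Suppose that, for $u$ in a set of positive measure, some nondegenerate critical point $\bar z(u)\in B_R$ violates (G4). By definable choice and cell decomposition, we can take $\bar z$ to be $C^1$ on an open ball $U$, with values in one manifold $M_S$.

Consider the distance from $\bar z(u)$ to the stable points of radius $\varepsilon$ in $B_{R+1}$, capped at one. It is definable in $\varepsilon$ and has lower limit zero, so it tends to zero. Hence there is a definable choice of stable points $z(u,\varepsilon)\to\bar z(u)$. After shrinking $U$, cell decomposition lets us assume that this map is defined and $C^1$ on $U\times(0,\varepsilon')$.

Differentiate the KKT equations in a direction $\delta u$. We obtain $\mathcal L\,\delta z+\delta\lambda\,\nabla h_v=\delta u$ and $\nabla h_v^\top\delta z=0$. Thus

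$$\langle\delta u,\delta z\rangle=\mathcal L[\delta z]\ge0.$$

So $z(\cdot,\varepsilon)$ is a monotone map on $U$, and its pointwise limit $\bar z$ is monotone as well.

Let $\mathcal H$ be the Hessian of $f_u|_{M_S}$ at $\bar z(u)$. For $\delta u$ tangent to $M_S$, differentiating the critical point equation gives $D\bar z(u)\,\delta u=\mathcal H^{-1}\delta u$. Monotonicity forces $\mathcal H\succ0$, a contradiction. ∎

Fix a tilt as in Lemma 5 and absorb it into $f$ and $g$. By (G2) and definability, each ball contains finitely many critical points.

**Lemma 6.** Let $z_k\to\bar z$ be stable points of radii $\varepsilon_k\to0$. Then $\bar z$ is a strict local minimizer of $f$ on $\mathcal M$, and $\|z_k-\bar z\|=O(\varepsilon_k)$ along a subsequence.

*Proof.* Put $\zeta_k=G(z_k)$ and $\bar\zeta=G(\bar z)$. Let $S\subset\Gamma$ be the stratum of $\bar\zeta$.

**Step 1: multipliers.** We have $\lambda_k\nabla h(z_k)=-\nabla f(z_k)$. By Lemma 4, the vectors $\nu_k=\lambda_k\nabla\Psi(\zeta_k)$ are bounded. Pass to a subsequence with $\nu_k\to\nu$ and $\nabla^2\Psi(\zeta_k)\to Q$.

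By (8), $\nu\perp T_{\bar\zeta}S$. Hence $\bar z$ is critical with multiplier $\nu$, and $\nu\ne0$ by (G2). Now (4) gives $s_k:=1/\lambda_k\asymp\varepsilon_k$.

**Step 2: curvature.** Let $\xi'\perp\nu$. By transversality, $\xi'=DG(\bar z)\xi+e$ with $e\in T_{\bar\zeta}S$. Then $\xi$ is orthogonal to the nonzero vector $\nabla f(\bar z)$. So there are $\xi_k\to\xi$ with $\xi_k\perp\nabla h(z_k)$. Stability gives

$$0\le s_k\big(\nabla^2f(z_k)+\lambda_k\nabla^2h(z_k)\big)[\xi_k]=\nabla^2\Psi(\zeta_k)[DG(z_k)\xi_k]+O(s_k).$$

By (7), $Qe=0$. Therefore $Q[\xi']=Q[DG(\bar z)\xi]\ge0$.

Lemma 3 now provides pairs $(\hat\zeta_k,\hat\nu_k)\in\mathcal N$ that tend to $(\bar\zeta,\nu)$, with $\hat\zeta_k=\zeta_k+O(\varepsilon_k)$. Since $(\bar\zeta,\nu)$ is typical,

$$\mathcal N=NS\quad\text{near }(\bar\zeta,\nu). \tag{16}$$

**Step 3: distance.** By (16), $\hat\zeta_k\in S$ for large $k$. Part 2 of Lemma 4 gives $z_k'\in M_S$ with $z_k'=z_k+O(\varepsilon_k)$. Part 3 and the KKT equation give $P_{z_k'}\nabla f(z_k')=O(\varepsilon_k)$. Since $\bar z$ is nondegenerate, $z_k'-\bar z=O(\varepsilon_k)$. The same bound follows for $z_k-\bar z$.

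**Step 4: minimality.** By (16), $\nu$ is a proximal normal at $\bar\zeta$. Choose $\tau>0$ so small that $\bar\zeta$ is the unique nearest point of $\Gamma$ to $\bar\zeta+\tau\nu$. By the tubular neighborhood theorem, we may also assume that $(\zeta',\nu')\mapsto\zeta'+\tau\nu'$ is injective on $NS$ near $(\bar\zeta,\nu)$.

Let $(\zeta',\nu')\in NS$ be close to $(\bar\zeta,\nu)$, and let $\zeta''$ be a nearest point of $\Gamma$ to $p=\zeta'+\tau\nu'$. The pair $(\zeta'',(p-\zeta'')/\tau)$ lies in $\mathcal N$ and is also close to $(\bar\zeta,\nu)$. By (16) and injectivity, $\zeta''=\zeta'$. Thus

$$\langle\nu',\zeta-\zeta'\rangle\le\|\zeta-\zeta'\|^2/(2\tau)\quad\text{for all }\zeta\in\Gamma. \tag{17}$$

Take $z\in\mathcal M\setminus M_S$ near $\bar z$. Let $\zeta=G(z)$, let $\zeta'$ be its nearest point in $S$, and put $\rho=\|\zeta-\zeta'\|>0$. In (17), take $\nu'$ to be the component of $\nu$ normal to $S$ at $\zeta'$, plus $\kappa(\zeta-\zeta')/\rho$, where $\kappa>0$ is small and fixed. This gives

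$$\langle\nu,\zeta-\zeta'\rangle\le-\kappa\rho+\rho^2/(2\tau).$$

By Lemma 4, choose $z'\in M_S$ with $\|z-z'\|=O(\rho)$. The points $\zeta'$ and $G(z')$ lie in $S$ and are $O(\rho)$ apart. Hence $\langle\nu,\zeta'-G(z')\rangle=o(\rho)$ as $z\to\bar z$. Using $\nabla f(\bar z)=-DG(\bar z)^\top\nu$, we obtain

$$f(z)-f(z')=-\langle\nu,G(z)-G(z')\rangle+o(\rho)\ge\kappa\rho+o(\rho)>0.$$

By (G4), $\bar z$ is a strict local minimizer on $M_S$. It is therefore one on $\mathcal M$. ∎

We can now prove the theorem. Lemma 6 and compactness give $\varepsilon_0$ and $C$ such that

$$\text{each stable point in }B_R\text{ of radius }\varepsilon\le\varepsilon_0\text{ is within }C\varepsilon\text{ of a strict local minimizer.} \tag{18}$$

Indeed, otherwise there would be stable points with radii tending to zero for which the ratio of this distance to the radius tends to infinity.

*Part 1.* By (12), $\mathcal T_\varepsilon\cap B_R\subset\Omega$ for small $\varepsilon$. By (G3) and Proposition 1, all equilibria in this set are hyperbolic. They are isolated, and hence finite in number. A trajectory that stays in the set has $\int_0^\infty\|\dot z\|^2<\infty$, and $\dot z$ is uniformly continuous. So $\dot z\to0$. The limit set is then a connected set of equilibria, which must be one point.

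*Part 2.* If an equilibrium is not a stable point, its linearization has a positive eigenvalue. Its local stable manifold is therefore null. Every trajectory that converges to it meets this manifold at some integer time. The backward flow is locally Lipschitz, so the corresponding initial points form a null set. All other trajectories in part 1 converge exponentially to stable points, and (18) applies.

*Part 3.* A local minimizer $\bar z$ is critical. If it were not strict, it would be a limit of other local minimizers, contradicting the finiteness of the critical set.

Choose a small closed ball $B$ about $\bar z$ such that $\bar z$ is the unique minimizer on $\mathcal M\cap B$. As $\varepsilon\to0$, the minimizers of $f$ on $\mathcal T_\varepsilon\cap B$ tend to $\bar z$. By (12) they are KKT points. By (G3) and the second-order necessary condition, they are stable points. Now apply (18) with radius $R+1$. Since critical points are isolated, the minimizer it provides is $\bar z$ for small $\varepsilon$. There are finitely many choices of $\bar z$, so one $\varepsilon_0$ serves for all. ∎

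### A.7 Proof of Theorem 4

*Part 1.* Let $\bar z$ be a strict local minimizer. Choose a closed ball $B$ about it on which $\sqrt h\le C\|\nabla h\|$. Choose it so small that $\bar z$ is the only critical point in $B$ and the unique minimizer on $\mathcal M\cap B$.

Along (9) we have $\dot h=-\alpha h$, so $h$ stays positive if it starts positive. Write $\tilde\lambda$ for the quotient in (9). Then $\frac d{dt}f=-\|\dot z\|^2+\alpha\tilde\lambda h$. On $B\setminus\mathcal M$, the vector $\tilde\lambda\nabla h$ is bounded and $|\tilde\lambda|h\le C'\sqrt h$. Hence

$$V=f+2C'\sqrt h\quad\text{satisfies}\quad\dot V\le-\|\dot z\|^2.$$

By compactness, there is $\kappa>0$ with $f\ge f(\bar z)+\kappa$ on $\partial B\cap\{h\le\kappa\}$. A solution that starts in $B$ with $0<h<\kappa$ and $V<f(\bar z)+\kappa$ therefore stays in $B$ for all time.

Along some sequence of times tending to infinity, $\dot z\to0$ and $z$ converges to a point of $\mathcal M\cap B$. By part 3 of Lemma 4, that point is critical, so it is $\bar z$. Monotonicity gives $V\to f(\bar z)$. Since $h\to0$, strict minimality gives $z(t)\to\bar z$.

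This basin does not depend on $\varepsilon$, and $B_{R+1}$ contains finitely many minimizers. For small $\varepsilon$, each non-exceptional trajectory in Theorem 3 therefore lies in one of these basins at all late times.

*Part 2.* Choose $R$ with $\{f\le c\}\subset B_R$. For $\lambda\ge1$, the gradient of $f+\lambda h$ on $B_{R+1}$ has norm and Lipschitz constant at most $C_1\lambda$. Put $\gamma_0=1/(2C_1)$. The descent lemma keeps the iterates in $\{f+\lambda h\le c\}$ and shows that the steps tend to zero. This proves the bound on $h$.

For large $\lambda$, consider a stationary point of $f+\lambda h$ in this sublevel set. It has $\|\nabla h\|=O(1/\lambda)$. By (12) and (G2), $0<\sqrt h=O(1/\lambda)$. It is thus a KKT point for the radius $\sqrt h$, and $h$ is $C^2$ near it by (G3).

Repeat the proof of (G3) with $\lambda$ as the last component of $\Xi$. For almost every tilt and all large $\lambda$, the full Hessians of $f+\lambda h$ at these points are nonsingular. The points are therefore finite in number, and the iterates converge to one of them.

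The Jacobian of the iteration map at each such point has spectrum in $[\frac12,\frac32]\setminus\{1\}$, and the map is bi-Lipschitz on $B_R$. As in Appendix A.6, almost every sequence converges linearly to a point with positive definite Hessian. This is a stable point of radius $O(1/\lambda)$, so (18) applies. ∎

### A.8 Proof of Proposition 3

For $y=(s,t)$, define

$$\chi(y)=s\|y\|-2st^4/\|y\|^3,\qquad\chi(0)=0,\qquad r(y)=\tfrac N2\|y\|^2+\chi(y).$$

The function $\chi$ is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Choose $N$ so large that $r$ is strongly convex. With $e=(1,0)$,

$$\nabla r(\pm e)=(2\pm N)e,\qquad H_\pm:=\nabla^2r(\pm e)=NI\pm\operatorname{diag}(2,1).$$

Let $\zeta^*$ be the point determined by (1) from $y_1=e$, $y_2=-e$ and $w_i=\nabla r(y_i)$. Then $\nu^*:=\nabla\Psi(\zeta^*)=(2Ne,-2e)$. The function $\Psi$ is smooth near $\zeta^*$. In the variables $p,q$ of (14), its Hessian at $\zeta^*$ is

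$$(H_+^{-1}+I)^{-1}[p]-(H_-^{-1}+3I)^{-1}[q]+\tfrac12\|p-q\|^2.$$

This form is strictly convex in $p$. Its minimum over $p$ is $\big((H_+^{-1}+3I)^{-1}-(H_-^{-1}+3I)^{-1}\big)[q]$, which is positive definite because $H_+\succ H_-$. Hence $\nabla^2\Psi(\zeta^*)\succ0$.

Let $f(z)=-\langle\nu^*,(y,x-y)\rangle$. After a tilt, $\zeta=(y,x-y+v)$ is an affine coordinate system. In it the objective is $-\langle\nu,\zeta\rangle$ plus a constant, with $\nu$ close to $\nu^*$ when the tilt is small.

By the inverse function theorem, there is $\zeta_\nu$ with $\nabla\Psi(\zeta_\nu)=\nu$ and $\nabla^2\Psi(\zeta_\nu)\succ0$. Put $\sigma=\varepsilon/\sqrt{\Psi(\zeta_\nu)}$. Since $\Psi$ is positively homogeneous of degree two, $\sigma\zeta_\nu$ is a KKT point with multiplier $1/\sigma$ and positive definite Hessian. It is exponentially stable by Proposition 1, and it tends to $\zeta=0$ as $\varepsilon\to0$.

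On the feasible ray $y=(0,t)$, $w=\nabla r(y)$, $t>0$, we have

$$-\langle\nu^*,\zeta\rangle=2\,\partial_s\chi(0,t)=-2t.$$

The slope remains negative for $\nu$ near $\nu^*$, so $\zeta=0$ is not a local minimizer. Every other feasible point is interior to a feasible ray on which the objective is affine, so it is not a strict local minimizer. ∎
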